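# Polynomial Statistics and the Cost of Determining Dependence Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependence tree of $N$ features, each with at most $k$ values, is found from $m$ samples as a maximum spanning tree under mutual information. Valiveti and Oommen proposed the chi-squared statistic as a cheaper edge weight. Assuming the Orthogonal Vectors conjecture, this paper shows that the saving can be a polynomial factor, and determines which statistics share it. When $k$ may be as large as $\sqrt m$, the classical worst-case time $O(N^2m)$ for the mutual information tree cannot be improved polynomially, even if the tree may miss the maximum log-likelihood by one. The chi-squared tree can be found to any inverse polynomial accuracy in time $N^{2+o(1)}$, for every $k$, when $m\le N^{1/4}$. More generally, consider the $f$-informations with $f$ continuous, convex, efficiently computable and of polynomial growth on $[0,\infty)$. Under the same conjecture, this accuracy is attainable in time $N^{2+o(1)}$, for $m$ up to some positive power of $N$, exactly when $f$ is a polynomial.

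**Keywords:** Dependence trees, chi-squared statistic, mutual information, $f$-divergence, fine-grained complexity, orthogonal vectors.

## 1 Introduction

A statistical classifier needs a model for the joint distribution of the features it measures. For $N$ features with $k$ values each, a full table has $k^N$ entries, so a restricted model must be fitted to the $m$ training samples. The dependence tree of Chow and Liu [7] is the standard compromise. Each feature is conditioned on at most one other, and the most likely model of this kind is given by a maximum spanning tree whose edge weights are mutual informations.

Nearly all the labour lies in these weights. Valiveti and Oommen [17] replaced them by the chi-squared statistic, in order to avoid evaluating $O(N^2k^2)$ logarithms. They measured a saving of a factor between four and five on binary features, and predicted that it would grow with $k$.

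Counting logarithms does not show that one problem is easier than the other, since the values of $n\ln n$ can be tabulated in advance. The underlying question is whether a change of statistic makes the tree cheaper than it can be under *any* algorithm for mutual information. If it does, we would like to know which statistics have this advantage.

This paper answers both questions, assuming the Orthogonal Vectors conjecture. Up to factors $N^{o(1)}$, the mutual information tree requires time $N^2\min(m,k^2)$. This is tight when $m\le k^2$ and when $m\le\sqrt N$. The chi-squared tree needs only time $N^{2+o(1)}$ when $m\le N^{1/4}$. Among all continuous convex $f$ of polynomial growth, the $f$-informations with this kind of advantage are exactly the polynomial ones.

These are worst-case statements about inverse polynomial additive accuracy, with $m$ and $k$ powers of $N$. The separation also holds for binary features when there are many classes. One form of it, concerning inner-product representations, needs no conjecture.

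### 1.1 Techniques for Computing the Tree

The method of [7] forms one contingency table for each pair of features, in total time $O(N^2m)$. Meilă [14] accelerates it for sparse data. All the tables can also be obtained from a single matrix product, as in [9] for binary features, but the product has $N^2k^2$ entries. The number of samples needed is a separate question, treated in [6].

A factor $N^2$ can be explained by the hardness of finding a closest pair of binary vectors [4]. That explanation applies equally to both statistics. We know of no earlier lower bound for the further factor $\min(m,k^2)$.

The closest work in spirit is that of Alman, Chu, Schild and Song [1]. They relate the cost of multiplying a vector by a kernel matrix to the polynomial approximability of the kernel. Their reduction calls an algorithm several times and takes linear combinations of the answers. A spanning tree algorithm returns only a maximizer, so here all subtractions must take place inside one contingency table, whose counts are nonnegative. Lemma 1 makes this possible.

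The paper is arranged as follows. Section 2 fixes the problem and recalls the known algorithms. Section 3 gives the algorithm for polynomial statistics and the reduction for all others. Section 4 draws the consequences. One lemma is proved in the Appendix.

## 2 Dependence Tree Approximation

The data form an $m\times N$ array. For features $x_i,x_j$, let $n_{\alpha\beta}$ count the samples with $x_i=\alpha$ and $x_j=\beta$, and let $n_{\alpha\cdot}$ and $n_{\cdot\beta}$ be the marginal counts. The *$f$-information* of the pair is

$$I_f(x_i,x_j)=\sum_{\alpha,\beta}\frac{n_{\alpha\cdot}n_{\cdot\beta}}{m^2}\,f\!\left(\frac{m\,n_{\alpha\beta}}{n_{\alpha\cdot}n_{\cdot\beta}}\right),\tag{1}$$

where $\alpha$ and $\beta$ range over the values that occur. The choice $f(r)=r\ln r$ gives the mutual information $I^*$, and $f(r)=(r-1)^2$ gives the chi-squared metric $I_\chi$.

We call $f$ **admissible** if it is continuous and convex on $[0,\infty)$, and $f(r)=O(r^A)$ as $r\to\infty$ for some $A\ge1$. We call it **regular** if, in addition, it is smooth for large $r$ and $f^{(j)}(r)=O(r^{A-j})$ for every $j$, with one fixed $A$. The functions for mutual information, Hellinger distance, total variation, Jensen–Shannon divergence and the power divergences of positive order are all regular.

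A spanning tree is **$\varepsilon$-optimal** if its total weight is within $\varepsilon$ of the maximum. The best log-likelihood attainable with a given tree is $m$ times its $I^*$ weight, plus a term independent of the tree [7]. Thus a $(1/m)$-optimal tree for $I^*$ is one whose log-likelihood is within $1$ of the maximum.

Algorithms run on a word RAM and may be randomized, with success probability $2/3$. Both $m$ and $1/\varepsilon$ are at most polynomial in $N$. For the upper bounds only, we assume that $f$ is *efficiently computable*, meaning that it can be evaluated in time polynomial in the number of bits.

Let $N^{\omega(s)+o(1)}$ be the time needed to multiply an $N\times N^s$ matrix by an $N^s\times N$ matrix, with integer entries of $O(\log N)$ bits. The current bounds, recorded in [3, eq. (1.1)], are

$$\omega(s)=2\quad(s\le\tfrac12),\qquad \omega(s)\le 1+s+\frac1{4s}\quad(s>\tfrac12).\tag{2}$$

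Coppersmith's older result [8], that $\omega(s)=2$ for $s\le0.17$, would change only the numerical ranges below.

**Algorithm Tables**

**Input:** The $m$ samples.

**Output:** A spanning tree for the weights $I_f$.

**Method:**

1. Form the contingency table of every pair of features.
2. Evaluate (1) for each table, to within $\varepsilon/2N$.
3. Return a maximum spanning tree for these weights.

**End Algorithm Tables**

**Theorem 0** (known)

Algorithm Tables finds an $\varepsilon$-optimal tree in time $N^{2+o(1)}m$. If $m\le\sqrt N$, it can also be run in time $N^{2+o(1)}k^2$.

**Proof:**

The nonempty cells of a table are found by sorting. The empty cells contribute $f(0)$ times their total weight, which is found by subtraction. For the second bound, multiply the $Nk\times m$ matrix of value indicators by its transpose and apply (2). □

The **Orthogonal Vectors problem** (OV) asks whether two lists of $n$ vectors in $\{0,1\}^d$ contain vectors $u,v$, one from each list, with $u\cdot v=0$.

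**OV Conjecture** [11, 18]. For no $\delta>0$ can OV be solved in randomized time $n^{2-\delta}d^{O(1)}$.

This conjecture was formerly justified by the Strong Exponential Time Hypothesis. Refutations of the Exponential Time Hypothesis were announced in 2026 (see [2]), and neither hypothesis is used here. The conjecture above allows $d$ to be a small power of $n$. We know of no refutation of it, and it is listed as a conjecture in [19, Conjecture 6]. Our reduction must therefore have an overhead that is only polynomial in $d$.

## 3 The $\chi^2$ Statistic and Its Competitors

We prove the following two properties.

1. If $f$ is a polynomial, the weights are inner products in a dimension polynomial in $m$, and no contingency table need be formed.
2. If $f$ is admissible and not a polynomial, a single weight can count the orthogonal pairs between two lists of vectors.

**Theorem 1**

Let $f$ be an efficiently computable polynomial of degree $q\ge2$, and let $m\le N^\mu$. For every $k$ and every fixed $c$, an $N^{-c}$-optimal tree can be found in time $N^{\omega(q\mu)+o(1)}$.

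**Proof:**

The monomials $1$ and $r$ contribute constants to (1). For $2\le e\le q$, associate with $x_i$ a vector $\Phi_i$ indexed by the $e$-tuples of samples. Its entry is $n_{\alpha\cdot}^{1-e}$ if $x_i=\alpha$ on every sample of the tuple, and $0$ if $x_i$ is not constant on the tuple. Then

$$m^{e-2}\,\Phi_i\cdot\Phi_j=m^{e-2}\sum_{\alpha,\beta}\frac{n_{\alpha\beta}^{\,e}}{(n_{\alpha\cdot}n_{\cdot\beta})^{e-1}},$$

which is (1) for the monomial $r^e$. All weights therefore follow from $q-1$ matrix products of inner dimension at most $m^q$. Rounding the entries to $O(\log N)$ bits gives each weight to within $N^{-c}/2N$. The spanning tree takes a further $O(N^2)$ steps. □

**Remark:**

For $q=2$ this identity is well known; see, for example, [5]. By (2), the $I_\chi$ tree takes time $N^{2+o(1)}$ for $\mu\le1/4$. Its exponent is below $2+\mu$ for every $0<\mu\le0.85$, since $1+2\mu+1/(8\mu)<2+\mu$ on $[1/4,\,0.85]$.

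We turn to the second property. Fix $u,v\in\{0,1\}^d$, and write $z_a=u_av_a$ and $t=u\cdot v$. The first lemma lets us subtract an arbitrary function of $t$ by adding only.

**Lemma 1**

Put $\sigma_0=t$ and, for $1\le a\le d$,

$$\sigma_a=z_a\sum_{e<a}z_e+(1-z_a)\Big(a+\sum_{e>a}z_e\Big).$$

Then $(\sigma_0,\dots,\sigma_d)$ is a permutation of $(0,\dots,d)$. Each $\sigma_a$ is the inner product of two vectors in $\{0,1\}^{3d}$, one computed from $u$ alone and the other from $v$ alone.

**Proof:**

As $a$ runs through the positions with $z_a=1$, the number $\sigma_a$ runs through $0,\dots,t-1$. If $z_a=0$, then $\sigma_a$ is $t$ plus the number of zeros among $z_1,\dots,z_a$. These positions give $t+1,\dots,d$.

Now substitute $z_e=u_ev_e$ and $1-z_a=(1-u_a)+u_a(1-v_a)$, and regard the integer $a$ as a sum of $a$ ones. This writes $\sigma_a$ as a sum of $(a-1)+2a+2(d-a)\le3d$ terms. Each term is a bit computed from $u$ times a bit computed from $v$. The claim for $\sigma_0$ is immediate. □

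Consequently every function $J$ satisfies

$$\sum_{a=1}^dJ(\sigma_a)=\sum_{\sigma=0}^dJ(\sigma)-J(t),\tag{3}$$

and the sum on the right does not depend on $u$ or $v$.

We next place $\sigma_a$ in a small table with fixed margins. Given integers $1\le p\le S$, set

$$\ell=3dS,\qquad H=\ell+S,\qquad h=pH,\qquad M=pH^2.$$

**Lemma 2**

Let $\sigma$ be one of $\sigma_0,\dots,\sigma_d$, and let $b,c\in\{0,\dots,S\}$. There are two columns in $\{0,1,2\}^M$, the first computed from $u$ and the second from $v$, with the following properties. In each column the three symbols occur $M_0=2\ell$, $M_1=h$ and $M_2=M-h-2\ell$ times. The $f$-information of the two columns is

$$J(\sigma,b,c)=H^{-2}f\!\left(\frac{b\sigma+c}{p}\right)+F_1(b\sigma)+F_2(c),\tag{4}$$

where the functions $F_1,F_2$ depend only on $f,d,S,p$.

**Proof:**

Repeat each of the two vectors of Lemma 1 $b$ times, and pad with zeros. This gives $y,y'\in\{0,1\}^\ell$ with $y\cdot y'=b\sigma$. Begin the columns with

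$$(y,\ \mathbf1-y,\ \mathbf0)\qquad\text{and}\qquad(y',\ \mathbf0,\ \mathbf1-y').$$

Each has exactly $\ell$ ones among these $3\ell$ entries.

Append $c$ samples equal to $(1,1)$. Append $h-\ell-c$ samples of each of the kinds $(1,2)$ and $(2,1)$, and $M-2h-\ell+c$ samples equal to $(2,2)$. These numbers are nonnegative, because $h\ge\ell+S$ and $M\ge4h$. The resulting table is

$$\begin{pmatrix}\ell+b\sigma&\ell-b\sigma&0\\ \ell-b\sigma&b\sigma+c&h-\ell-c\\ 0&h-\ell-c&M-2h-\ell+c\end{pmatrix},\tag{5}$$

and it has the stated margins. Since $h^2/M^2=H^{-2}$ and $M/h^2=1/p$, the central cell contributes the first term of (4). Every other cell depends on $b\sigma$ alone or on $c$ alone. □

We call such a pair of columns a *block*. Blocks will be combined according to the following recipe.

A **filter** of width $S$ consists of an integer $p\in\{1,\dots,S\}$ and integers $w(b,c)$, for $0\le b,c\le S$, such that $\sum_cw(b,c)=0$ for every $b$. Its *mass* is $W=\sum|w(b,c)|$, and its *response* is

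$$\Gamma(t)=\sum_{b,c}w(b,c)\,f\!\left(\frac{bt+c}{p}\right).$$

The filter is **$(d,K)$-selective** if $\Gamma(0)\ge12$ and $|\Gamma(t)|\le\Gamma(0)/4K^2$ for $1\le t\le d$.

**Lemma 3**

Fix a $(d,K)$-selective filter. Every list $U=(u^1,\dots,u^K)$ in $\{0,1\}^d$ can be encoded as a feature $x_U$, and every list $V=(v^1,\dots,v^K)$ as a feature $x'_V$, on a common set of $m$ samples, so that

$$m\le16K^2d^3S^3W,\qquad k\le12KdS^2,\tag{6}$$

and

$$\big|I_f(x_U,x'_V)-C_0-\Delta\,Z(U,V)\big|\le\Delta/4.\tag{7}$$

Here $Z(U,V)$ is the number of orthogonal pairs $(u^g,v^{g'})$, the constant $C_0$ does not depend on $U$ or $V$, and $\Delta=p\,\Gamma(0)/m$.

**Proof:**

For each $(b,c)$ with $w(b,c)>0$, take the block with parameters $(\sigma_0,b,c)$. For each $(b,c)$ with $w(b,c)<0$, take the $d$ blocks with parameters $(\sigma_a,b,c)$, $1\le a\le d$. Give each block the multiplicity $|w(b,c)|$.

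Number the blocks $e=1,\dots,Q$, and call their multiplicities $\lambda_e$. Then $Q\le4dS^2$ and $\Lambda=\sum\lambda_e\le dW$. Let $J_e(u,v)$ be the $f$-information of block $e$. By (3) and (4),

$$\sum_e\lambda_eJ_e(u,v)=\text{const}+\sum_{b,c}w(b,c)J(t,b,c)=\text{const}'+H^{-2}\,\Gamma(t).\tag{8}$$

In the last step the $F_1$ terms vanish because $\sum_cw(b,c)=0$, and the $F_2$ terms are constant.

For every triple $(g,g',e)$ with $1\le g,g'\le K$, create $\lambda_e$ copies of the $M$ samples of block $e$. On these samples define the features as follows.

- The value of $x_U$ is $(g,e,\alpha)$, where $\alpha$ is the entry of the first column, computed from $u^g$.
- The value of $x'_V$ is $(g',\beta)$, where $\beta$ is the entry of the second column, computed from $v^{g'}$.

Then $m=K^2\Lambda M$ and $k\le3KQ$. Since $H\le4dS$, this gives (6).

The value $(g,e,\alpha)$ occurs $K\lambda_eM_\alpha$ times, and the value $(g',\beta)$ occurs $K\Lambda M_\beta$ times. Their joint count is $\lambda_e$ times the corresponding entry of (5). So the argument of $f$ in (1) is the same as within the block, while the coefficient of $f$ is multiplied by $\lambda_e/K^2\Lambda$. By (8),

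$$I_f(x_U,x'_V)=\frac1{K^2\Lambda}\sum_{g,g',e}\lambda_eJ_e(u^g,v^{g'})=C_0+\frac pm\sum_{g,g'}\Gamma(u^g\cdot v^{g'}).$$

Each orthogonal pair contributes $\Delta$. The other pairs, at most $K^2$ in number, contribute at most $\Delta/4$ in absolute value altogether. □

It remains to find selective filters. Suppose that $f$ is not a polynomial. Then for every $D\ge1$ there are positive rationals $r_0,\xi$ and a choice of sign such that

$$G(r)=\pm\sum_{j=0}^D(-1)^j\binom Dj f(r+j\xi)\qquad\text{satisfies}\qquad G(r_0)>0.\tag{9}$$

Otherwise $f$ would agree with a polynomial of degree less than $D$ on each set $\{1/p,2/p,\dots\}$. These polynomials would coincide, since they agree on the positive integers. By continuity, $f$ would be a polynomial.

The constants in (9) depend only on $f$ and $D$, so they may be built into an algorithm. Let $p_0$ be a common denominator of $r_0$ and $\xi$, and let $p$ be a multiple of $p_0$. Expanding $G$ shows that any sum

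$$\sum_i\gamma_i\,G\!\left(r_0+\frac{b_it+c_i}{p}\right),\qquad\gamma_i\in\mathbb Z,\quad b_i,c_i\in\mathbb Z_{\ge0},\tag{10}$$

is the response of a filter of mass at most $2^D\sum|\gamma_i|$. The row sums vanish because the coefficients in (9) sum to zero.

**Lemma 4**

Let $f$ be regular and not a polynomial, and let $\gamma>0$. For all large $K$ and all $d$, there is an explicit $(d,K)$-selective filter with $S=O(K^\gamma)$ and $W=O(1)$.

**Proof:**

Take $D\ge A+3/\gamma$ and $L=\lceil K^\gamma\rceil$. Use the single term

$$\Gamma(t)=\lceil12/G(r_0)\rceil\;G(r_0+Lt/p_0).$$

Then $\Gamma(0)\ge12$. By the mean value theorem for finite differences, $G(r)=O(r^{A-D})$ as $r\to\infty$. Hence $\Gamma(t)=O(L^{A-D})=O(K^{-3})$, uniformly in $t\ge1$. □

Without regularity the differences of $f$ need not decay. A different filter cancels the unwanted responses regardless of $f$, at the price of a larger mass.

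**Lemma 5**

Let $f$ be admissible and not a polynomial. There is a constant $C\ge1$ such that, for all $d\ge2$ and $K\ge1$, a $(d,K)$-selective filter with

$$S\le d^C,\qquad W\le K^2d^C,\qquad\Gamma(0)\ge12K^2$$

can be constructed in time $O((d\log 2K)^C)$.

**Proof:**

See the Appendix. □

We can now prove the main result. The reduction itself is unconditional.

**Theorem 2**

Let $f$ be admissible and not a polynomial, and let $\theta,\delta>0$. Suppose that an algorithm runs in time $O(N^{2+\theta-\delta})$ and that one of the following holds.

**(a)** It finds an $N^{-\theta}$-optimal tree for $I_f$ whenever $k\le N^{\theta/2}$ and $m\le N^{2\theta}$.

**(b)** The function $f$ is regular, and the algorithm finds a $(1/m)$-optimal tree for $I_f$ whenever $k\le N^{\theta/2}$ and $m\le N^{\theta}$.

Then OV can be solved in time $O(n^{2-\delta'}d^2)$ for some $\delta'>0$, and the OV Conjecture is false.

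**Proof:**

Assume that $\delta\le1$, and put $\rho=\min(\delta,\theta)/4$. Take an OV instance with $n$ large and $d\ge2$. Let $N$ be the least even integer such that $NK/2\ge n$, where $K=\lceil N^{\theta/2-\rho}\rceil$. Then

$$n^2=\Theta(N^{2+\theta-2\rho}).\tag{11}$$

Let $\nu>0$ be a small constant. If $d>N^\nu$, exhaustive search takes time $O(n^2d)=O(n^2N^{-\nu}d^2)$, as required. So suppose that $d\le N^\nu$.

In case (a), take the filter of Lemma 5 and put $W'=W/K^2$. In case (b), take the filter of Lemma 4 and put $W'=W$. Choose $\nu$, and the constant $\gamma$ of Lemma 4, so small that $d$, $S$ and $W'$ are all $O(N^{\rho/10})$.

Divide each OV list into $N/2$ groups of $K$ vectors, repeating vectors if necessary. Encode the groups by Lemma 3. This gives $N/2$ features $x_U$ and $N/2$ features $x'_V$. By (6), for large $N$ we have $k\le N^{\theta/2}$, and also:

- in case (a), $m\le K^2N^\theta\le N^{2\theta}$ and $\Delta\ge12K^2/m\ge12N^{-\theta}$;
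- in case (b), $m\le N^\theta$ and $\Delta\ge12/m$.

In both cases the algorithm applies. It returns an $\varepsilon$-optimal tree $\tau$, with $\varepsilon\le\Delta/12$.

Call an edge *crossing* if it joins some $x_U$ to some $x'_V$. Suppose that an orthogonal pair exists, and let $e^*$ be a crossing edge with $Z\ge1$. The path in $\tau$ between the ends of $e^*$ contains a crossing edge $e$. Replacing $e$ by $e^*$ gives a spanning tree, so

$$I_f(e)\ge I_f(e^*)-\varepsilon\ge C_0+\tfrac34\Delta-\varepsilon>C_0+\tfrac14\Delta.$$

By (7), the edge $e$ also has $Z\ge1$. The weights of the non-crossing edges play no part in this argument. We can therefore decide OV by examining the $K^2$ pairs of vectors behind each crossing edge of $\tau$. This takes time $O(NK^2d)=O(N^{1+\theta})$.

The data array need not be written out. We store the $Q$ columns of length $M$ belonging to each vector, which takes time and space $O(N^{1+\theta})$. Each access to the array is then answered in time $O(\log N)$, by locating its block. By (11), the total time is

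$$O(N^{2+\theta-\delta}\log N)=O(n^2N^{-\delta/2}\log N).$$

Since $N$ is a fixed positive power of $n$, up to constant factors, the theorem follows. □

## 4 Consequences

Theorems 1 and 2 give the classification.

**Theorem 3**

Assume the OV Conjecture, and let $f$ be admissible and efficiently computable. The following are equivalent.

1. The function $f$ is a polynomial.
2. There is a $\mu>0$ such that, for every fixed $c$, an $N^{-c}$-optimal tree for $I_f$ can be found in time $N^{2+o(1)}$ whenever $m\le N^\mu$.

**Proof:**

If $f$ has degree at most one, all trees have the same weight. If it has degree $q\ge2$, apply Theorem 1 with $\mu=1/2q$. If it is not a polynomial, apply Theorem 2(a) with $\theta=\mu/2$ and $\delta=\theta/2$. □

Every convex quadratic $f$ gives a positive multiple of $I_\chi$ plus a constant. Thus the statistic chosen in [17] is the unique nontrivial member of least degree in the fast family.

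Table 1 collects the exponents. Its upper bounds come from Theorems 0 and 1. Its lower bounds come from Theorem 2, with $\theta=\min(\mu,2\kappa)$.

| Statistic | Range | Exponent attained | Optimal under the OV Conjecture? |
|---|---|---|---|
| $I_\chi$ | $\mu\le1/4$, any $\kappa$ | $2$ | not addressed here |
| Regular non-polynomial $f$, including $I^*$ | $\mu\le2\kappa$ | $2+\mu$ | yes |
| Regular non-polynomial $f$, including $I^*$ | $2\kappa\le\mu\le1/2$ | $2+2\kappa$ | yes |
| Any admissible non-polynomial $f$ | $4\kappa\le\mu\le1/2$ | $2+2\kappa$ | yes |

Table 1: Exponent of $N$ in the time needed to find a tree to inverse polynomial accuracy, for $m\le N^\mu$ and $k\le N^\kappa$, with $\mu,\kappa>0$.

Large alphabets are not the only source of the separation. In the tree-augmented Bayes classifier [10], one tree serves all the classes. The weight of an edge is the average of its within-class mutual informations, with classes weighted by their frequencies.

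**Theorem 4**

Consider binary features and $m\le N^\theta$ labelled samples, with any number of classes. Assuming the OV Conjecture, for no $\theta,\delta>0$ can a $(1/m)$-optimal tree for the class-averaged $I^*$ be found in time $O(N^{2+\theta-\delta})$. For the class-averaged $I_\chi$, time $N^{2+o(1)}$ suffices when $\theta\le1/4$.

**Proof:**

For the upper bound, use the vectors of Theorem 1, computed within each class and indexed by the pairs of samples from that class. Multiply the entries of one factor by the class frequency.

For the lower bound, use the samples of Theorem 2(b) with $f(r)=r\ln r$. Make $(g,g',e)$ the class label, and let each feature record only whether its block symbol is $1$. With $y=b\sigma+c$, the table (5) collapses to the four counts $y,\ h-y,\ h-y,\ M-2h+y$. Its mutual information is a constant plus

$$M^{-1}\big[f(y)+2f(h-y)+f(M-2h+y)\big].$$

The first equality of (8) used only (3), so it still holds. The filter of Lemma 4 is a fixed multiple of a $D$-th difference in $c$, with $D\ge2$. Since $f(y)=pf(y/p)+y\ln p$, it turns the first term in the bracket into $p\,\Gamma(t)$.

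The other two arguments of $f$ are at least $2dS\ge L$. Their $D$-th differences are therefore $O(L^{1-D})=O(K^{-3})$. Summing over the $K^2$ pairs gives (7), with $\Delta/3$ in place of $\Delta/4$, for large $K$. The proof of Theorem 2 goes through with this change. □

Finally, the method of Theorem 1 cannot be adapted to a non-polynomial statistic, whatever the fate of the conjecture. We use the following known fact [15, 16]. Consider the matrix whose $(u,v)$ entry, for $u,v\in\{0,1\}^d$, is $1$ if $u\cdot v=0$ and $0$ otherwise. Every real matrix within $1/3$ of it, entry by entry, has rank $2^{\Omega(\sqrt d)}$.

**Theorem 5**

Let $f$ be admissible and not a polynomial. There is a $c>0$ such that the following holds for infinitely many $m$. If maps $\Phi,\Psi$ from features on $m$ samples to $\mathbb R^E$ satisfy

$$|I_f(x,x')-\Phi(x)\cdot\Psi(x')|\le1/m\quad\text{for all }x,x',$$

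then $E\ge2^{m^c}$.

**Proof:**

Apply Lemmas 3 and 5 with $K=1$. Then $d\le m\le d^{O(1)}$ and $1/m\le\Delta/12$. By (7), the matrix with entries $(\Phi(x_u)\cdot\Psi(x'_v)-C_0)/\Delta$ is within $1/3$ of the orthogonality matrix. Its rank is at most $E+1$, so $E+1\ge2^{\Omega(\sqrt d)}$. □

By comparison, $I_\chi$ has an exact representation of dimension $m^2+1$.

## 5 Conclusion

We have considered the time needed to determine a dependence tree, as a function of the statistic used for its edge weights. Under the OV Conjecture, the original procedure of Chow and Liu is optimal in the worst case, up to factors $N^{o(1)}$, once the features may take $\sqrt m$ values. In that setting the chi-squared tree is cheaper by a polynomial factor for $m=N^\mu$ with $0<\mu\le0.85$. Within the admissible class, every non-polynomial statistic incurs a polynomial cost beyond $N^2$.

The results are asymptotic, and the fast algorithm depends on fast matrix multiplication. No separation is claimed for a fixed alphabet and a single class, or for constant additive error. Two questions remain open. The first is whether the chi-squared tree can be found polynomially faster than $N^2m$ when $m\ge N$ and $k\ge\sqrt m$. The second is whether Theorem 2(b) holds without regularity.

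## Appendix

The filter of Lemma 5 comes from an array whose sums vanish along all lines in $d$ prescribed directions. Describing such arrays by polynomials is standard in discrete tomography [12]. The obvious choice, a product of $d$ binomials, has exponentially large coefficients. We replace each binomial by a polynomial of modulus barely above one, of a kind studied by Halász [13].

**Proof of Lemma 5**

Fix $D=\lceil A\rceil+1$, take $G,r_0,\xi$ from (9), and write $G_0=G(r_0)$. All implied constants depend only on $f$.

*Step 1: an array with vanishing line sums.* Put $a=1-1/d$ and

$$\eta(z)=(1-z)\sum_{j<d^2}(az)^j=\frac{1-z}{1-az}\,\big(1-(az)^{d^2}\big).$$

This polynomial has degree $d^2$, with $\eta(0)=1$ and $\eta(1)=0$. On the unit circle we have $|1-az|^2=(1-a)^2+a|1-z|^2$. Hence

$$\left|\frac{1-z}{1-az}\right|\le\frac2{1+a}\le1+\frac1d.$$

Also $a^{d^2}\le e^{-d}\le1/d$. It follows that $|\eta|\le e^{2/d}$ on the unit circle. Define

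$$\Pi(X,Y)=Y^{d^3}\prod_{t=1}^d\eta(X^t/Y)=\sum_{b,c}\pi_{bc}\,Y^bX^c,$$

where $0\le b\le d^3$ and $0\le c\le d^4$. We have $|\Pi|\le e^2$ when $|X|=|Y|=1$. So each coefficient is at most $e^2$ in modulus, and $B=\sum|\pi_{bc}|=O(d^7)$.

The identities $\Pi(X,X^t)=0$ and $\Pi(0,1)=1$ give

$$\sum_{bt+c=y}\pi_{bc}=0\quad(1\le t\le d,\ \text{all }y),\qquad\qquad\sum_b\pi_{b0}=1.$$

For real $s\ge0$, put

$$\Gamma_s(t)=\sum_{b,c}\pi_{bc}\,G\big(r_0+s(bt+c)\big).$$

Then $\Gamma_s(t)=0$ for $1\le t\le d$, whatever the function $G$. Moreover,

$$\Gamma_s(0)=G_0+\sum_{c\ge1}\sum_b\pi_{bc}\,G(r_0+sc).\tag{12}$$

*Step 2: averaging over the scale.* Let $s=U_1+\dots+U_D$, where the $U_i$ are independent and uniform on $[0,L]$ and $L$ is a positive integer. For $c\ge1$ and continuous $\varphi$, define

$$T\varphi(r)=\mathbb E\big[\varphi(r+cU_1+\xi)-\varphi(r+cU_1)\big]=\frac1{cL}\int_0^\xi\big[\varphi(r+cL+y)-\varphi(r+y)\big]\,dy.$$

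Thus $|T\varphi(r)|$ is at most $2\xi/cL$ times the maximum of $|\varphi|$ on $[r,\,r+cL+\xi]$. Since $\mathbb E\,G(r_0+sc)=\pm T^Df(r_0)$, we obtain

$$|\mathbb E\,G(r_0+sc)|=O\big((cL)^{A-D}\big)=O(1/L).$$

Take $L$ to be a large constant times $d^7$. Then (12) gives $\mathbb E\,\Gamma_s(0)\ge\frac34G_0$.

*Step 3: making the scale discrete.* All arguments of $f$ in (12) lie in $[r_0,R]$, with $R=O(Ld^4)$. By convexity, the slopes of $f$ on this interval lie between $(f(r_0)-f(0))/r_0$ and $f(R+1)-f(R)$. So $f$ is Lipschitz there, with constant $O(R^A)$.

Replace each $U_i$ by $\lfloor pU_i\rfloor/p$. This moves $s$ by at most $D/p$, and hence moves $\Gamma_s(0)$ by $O(BR^Ad^4/p)$. Choose $p=d^{O(1)}$, a multiple of $p_0$, so that this change is at most $G_0/4$. For the discrete variable $s$, the average $\bar\Gamma=\mathbb E\,\Gamma_s$ satisfies

$$\bar\Gamma(0)\ge G_0/2,\qquad\bar\Gamma(t)=0\quad(1\le t\le d).$$

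Since $ps$ is an integer, $\bar\Gamma$ has the form (10), except that its coefficients $\gamma_i$ are rational. It has $d^{O(1)}$ terms, with $b_i,c_i\le d^{O(1)}$ and $\sum|\gamma_i|\le B$. All these numbers can be computed in time $d^{O(1)}$, without evaluating $f$.

*Step 4: rounding.* Multiply each $\gamma_i$ by $E=K^2d^{C_2}$ and round to the nearest integer. The result is the response $\Gamma$ of a filter of width $d^{O(1)}$.

For $0\le t\le d$, every value of $G$ involved is at most $d^{O(1)}$ in modulus. Hence

$$|\Gamma(t)-E\,\bar\Gamma(t)|\le d^{C_1},$$

where the constant $C_1$ does not depend on $E$. Recall that $d\ge2$, and take the integer $C_2$ sufficiently large. Then

$$\Gamma(0)\ge EG_0/4\ge12K^2,\qquad|\Gamma(t)|\le d^{C_1}\le\frac{\Gamma(0)}{4K^2}\quad(1\le t\le d).$$

The mass is at most $2^D(EB+d^{O(1)})=K^2d^{O(1)}$. A sufficiently large $C$ therefore gives all the stated bounds. □
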